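# A SHORT PROOF OF EXACT MEAN AND VARIANCE FORMULAS FOR AN ESTIMATOR OF THE MEAN FUNCTION OF A COMPOUND CYCLIC POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of Mangku, Ruhiyat and Purnaba for the mean function of a compound cyclic Poisson process is revisited under their assumptions: a locally integrable intensity with known period and positive average $\theta$, and independent, identically distributed marks of finite variance, independent of the process. A single conditioning argument gives the mean and variance exactly whenever at least one period is observed. Their variance expansion follows at once, with the same remainder. The estimator turns out to be unbiased, so their bias expansion holds only when $\theta>1$ or the estimated value is zero.

*2020 Mathematics Subject Classification:* 62G05, 62G20, 60G55.

*Keywords and phrases:* compound Poisson process, periodic intensity, unbiased estimator, exact variance.

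## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity $\lambda$ is locally integrable and has a known period $\tau>0$:

$$\lambda(s+\tau)=\lambda(s),\qquad s\ge 0. \tag{1.1}$$

Write $N(t)=N([0,t])$ and $\Lambda(t)=\int_0^t\lambda(s)\,ds$. Let $X_1,X_2,\ldots$ be independent and identically distributed marks, independent of $N$, with mean $\mu$ and finite variance $\sigma^2$. The associated *compound cyclic Poisson process* is

$$Y(t)=\sum_{i=1}^{N(t)}X_i. \tag{1.2}$$

As in [3], the global intensity is taken to be positive:

$$\theta=\Lambda(\tau)/\tau>0. \tag{1.3}$$

Put $k_{t,\tau}=\lfloor t/\tau\rfloor$ and $t_r=t-k_{t,\tau}\tau$. By periodicity, $\Lambda(t)=k_{t,\tau}\theta\tau+\Lambda(t_r)$. The problem is to estimate

$$\psi(t)=\mathbf{E}Y(t)=\mu\Lambda(t)$$

from the points of one realization in $[0,n]$ and their marks.

Ruhiyat, Mangku and Purnaba [4] gave a consistent estimator of $\psi(t)$. For a variant of it, Mangku, Ruhiyat and Purnaba [3] stated expansions of the bias and the variance. We know of no derivation of these expansions other than theirs. This note proves their variance expansion in full. Their bias expansion is not true in all cases, so we replace it by an exact formula and determine when it holds.

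The idea of conditioning on the number of observed points comes from [3]. We combine it with two classical facts. Poisson counts are multinomial given their total (Kingman [2, Section 2.4]), and second moments of independent factors multiply, as in Goodman's formula for the variance of a product [1]. The simplification comes from observing that the random denominator of the estimator then cancels.

Section 2 states the results and compares them with [3]. Section 3 contains the only lemma, and Section 4 completes the proofs.

## 2. The Estimator and Results

For $n\ge\tau$ and $k_{n,\tau}=\lfloor n/\tau\rfloor$, the estimator studied in [3] is

$$\hat\psi_n(t)=\bigl(k_{t,\tau}\tau\hat\theta_n+\hat\Lambda_n(t_r)\bigr)\hat\mu_n, \tag{2.1}$$

where

$$\hat\theta_n=\frac1{k_{n,\tau}\tau}\sum_{j=0}^{k_{n,\tau}-1}N([j\tau,j\tau+\tau]),\qquad 
\hat\Lambda_n(t_r)=\frac1{k_{n,\tau}}\sum_{j=0}^{k_{n,\tau}-1}N([j\tau,j\tau+t_r]),$$

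and $\hat\mu_n$ is the average of $X_1,\ldots,X_{N(n)}$, taken to be $0$ if $N(n)=0$. Define

$$v(t)=k_{t,\tau}^2\theta\tau+\Lambda(t_r)(1+2k_{t,\tau}).$$

**Theorem 1** (Exact mean)**.** *In the model* (1.1)–(1.3), *for all $t\ge0$ and $n\ge\tau$,*

$$\mathbf{E}\hat\psi_n(t)=\psi(t). \tag{2.2}$$

**Theorem 2** (Exact and asymptotic variance)**.** *In the model* (1.1)–(1.3), *for all $t\ge0$ and $n\ge\tau$,*

$$\operatorname{Var}(\hat\psi_n(t))=\frac{\mu^2v(t)}{k_{n,\tau}}+\frac{\sigma^2\Lambda(t)^2}{\Lambda(n)}
+\sigma^2\left(\frac{v(t)}{k_{n,\tau}\Lambda(n)}-\frac{\Lambda(t)^2}{\Lambda(n)^2}\right)\bigl(1-e^{-\Lambda(n)}\bigr). \tag{2.3}$$

*In particular, for fixed $t$, as $n\to\infty$,*

$$\operatorname{Var}(\hat\psi_n(t))=\frac{\mu^2\tau}{n}\bigl(k_{t,\tau}^2\theta\tau+\Lambda(t_r)(1+2k_{t,\tau})\bigr)
+\frac{\sigma^2}{\theta n}\bigl(k_{t,\tau}\theta\tau+\Lambda(t_r)\bigr)^2+\mathcal O\!\left(\frac1{n^2}\right). \tag{2.4}$$

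Expansion (2.4) is Theorem 2 of [3]. By (2.2), both (2.3) and (2.4) also give the mean squared error.

Theorem 1 of [3] asserts that

$$\mathbf{E}\hat\psi_n(t)=\psi(t)-\psi(t)e^{-\theta n}+o(e^{-n}).$$

By (2.2), this is equivalent to $\psi(t)e^{(1-\theta)n}\to0$. It is therefore true if $\theta>1$ or $\psi(t)=0$, and false otherwise. For example, take $\lambda\equiv1$, $\tau=t=1$, $X_i\equiv1$ and $n$ an integer. Then $\hat\psi_n(1)=N(n)/n$ almost surely, and its mean is exactly $1$.

The discrepancy arises in equation (4.1) of [3], where the conditional mean of the first factor in (2.1), given $N(n)$, is replaced by its unconditional mean. The same replacement is made for the second moment in equation (4.3) of [3], although the resulting variance expansion is correct.

Using the correct conditional law also shortens the argument. The proof in [3] computes the moments of $\hat\theta_n$ and $\hat\Lambda_n(t_r)$ separately, then their mixed moment, and then uses an asymptotic expansion of $\sum_{m\ge1}m^{-1}\mathbf P(N(n)=m)$. None of these steps is needed below.

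## 3. A Technical Lemma

Fix $t\ge0$ and $n\ge\tau$, and abbreviate

$$k=k_{t,\tau},\quad K=k_{n,\tau},\quad L=\Lambda(n),\quad M=N(n),\quad A=k\tau\hat\theta_n+\hat\Lambda_n(t_r).$$

Thus $\hat\psi_n(t)=A\hat\mu_n$, and $M$ is Poisson with mean $L>0$.

**Lemma 1.** *In the model* (1.1)–(1.3), *there is a bounded random variable $W$ such that, for every $m\ge0$, the law of $A$ given $M=m$ is that of a sum of $m$ independent copies of $W$. Its mean $a$ and variance $b^2$ satisfy*

$$La=\Lambda(t),\qquad L(a^2+b^2)=v(t)/K. \tag{3.1}$$

**Proof.** Let $N_1,N_2,N_3$ count the points in $\bigcup_{j=0}^{K-1}[j\tau,j\tau+t_r)$, in the rest of $[0,K\tau)$, and in $[K\tau,n]$, respectively. Almost surely no point falls on an endpoint of these intervals, so

$$A=\frac{k+1}{K}N_1+\frac kK N_2 .$$

The $N_i$ are independent Poisson variables with sum $M$. Write their means as $Lp_i$. Periodicity gives $Lp_1=K\Lambda(t_r)$ and $Lp_2=K(\theta\tau-\Lambda(t_r))$. For $m_1+m_2+m_3=m$,

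$$\mathbf P(N_i=m_i,\ i=1,2,3\mid M=m)=\frac{\prod_i e^{-Lp_i}(Lp_i)^{m_i}/m_i!}{e^{-L}L^m/m!}=m!\prod_i\frac{p_i^{m_i}}{m_i!}.$$

This is the law of the counts in $m$ independent trials with outcome probabilities $p_1,p_2,p_3$. Hence we may let $W$ take the values $(k+1)/K$, $k/K$, $0$ with these probabilities. Then

$$L\,\mathbf{E}W^q=K^{1-q}\bigl((k+1)^q\Lambda(t_r)+k^q(\theta\tau-\Lambda(t_r))\bigr),\qquad q=1,2,$$

which is (3.1). ∎

## 4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The marks are independent of $N$. So, by Lemma 1, given $M=m\ge1$ the estimator has the law of

$$\frac1m\,(W_1+\cdots+W_m)(X_1+\cdots+X_m), \tag{4.1}$$

where the $W_i$ are copies of $W$ and all $2m$ variables are independent. The mean of (4.1) is $ma\mu$, and the estimator vanishes when $M=0$. Therefore

$$\mathbf{E}\hat\psi_n(t)=La\mu=\psi(t)$$

by (3.1). ∎

**Proof of Theorem 2.** The second moment of (4.1) is

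$$\frac{(m^2a^2+mb^2)(m^2\mu^2+m\sigma^2)}{m^2}=(ma^2+b^2)(m\mu^2+\sigma^2).$$

Including the case $M=0$, we obtain

$$\mathbf{E}\bigl(\hat\psi_n(t)^2\mid M\bigr)=a^2\mu^2M^2+(b^2\mu^2+a^2\sigma^2)M+b^2\sigma^2\mathbf 1_{\{M\ge1\}}.$$

Take expectations, using $\mathbf{E}M=L$ and $\mathbf{E}M^2=L^2+L$, and subtract $(La\mu)^2$. This gives

$$\operatorname{Var}(\hat\psi_n(t))=\mu^2L(a^2+b^2)+\sigma^2La^2+\sigma^2b^2(1-e^{-L}),$$

which is (2.3) by (3.1).

Finally, $|K-n/\tau|<1$. Also $|L-\theta n|\le\theta\tau$, since both $L$ and $\theta n$ lie in $[K\theta\tau,(K+1)\theta\tau]$. Hence

$$\frac1K=\frac\tau n+\mathcal O(n^{-2}),\qquad \frac1L=\frac1{\theta n}+\mathcal O(n^{-2}).$$

The first two terms of (2.3) therefore equal the first two terms of (2.4) up to $\mathcal O(n^{-2})$, and the last term of (2.3) is itself $\mathcal O(n^{-2})$. ∎
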